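# A LINEAR PROGRAM OF QUASI-POLYNOMIAL SIZE THAT SOLVES THE RANDOM ASYMMETRIC TRAVELLING SALESMAN PROBLEM WITH HIGH PROBABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let the arc costs of an asymmetric travelling salesman problem on $n$ cities be independent, and either all uniform on $[0,1]$ or all exponential with mean one. We exhibit a linear program of size $\exp((\log n)^{O(1)})$, with a feasible region depending only on $n$, whose optimum is the optimal tour with probability tending to one. It is a polylogarithmic level of the Sherali–Adams hierarchy on variables that record when each city is visited. Arc variables behave differently. With probability tending to one, Claus's arc commodity formulation and the Sherali–Adams hierarchy of the subtour relaxation have only fractional optima at every level up to $n^{1/1000}$.

## 1. INTRODUCTION

Linear formulations of the travelling salesman problem (TSP) range from subtour constraints (Dantzig, Fulkerson, Johnson [8]) to flows whose commodities are $k$-tuples of arcs (Claus [6]). Claus expects that $k$ must be large in the worst case. He predicts, however, that large instances will mostly have integral optima at the first few levels.

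The worst case is now understood. A linear program whose feasible region is independent of the costs needs exponential size to be exact for all costs (Yannakakis [19], Fiorini et al. [10], Rothvoss [16]). This leaves open whether a small program can be exact for *almost all* costs. For the stable set problem, average-case lower bounds are known (Braun, Fiorini, Pokutta [4]).

We study this question for the asymmetric TSP with independent uniform or exponential costs. Theorem 1 shows that quasi-polynomial size is enough. The program is explicit and symmetric in the cities, and we know of no earlier relaxation of quasi-polynomial size that is exact in this model. Theorem 2 shows that Claus's prediction fails here for his own formulation, which needs polynomially many levels on almost every instance. Earlier lower bounds on the level concern specially constructed instances (Cheriyan, Gao, Georgiou, Singla [5]).

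In this model the assignment bound is close to the optimum (Karp [14], Frieze, Sorkin [12]). For uniform integer costs in a range of size $o(n)$ it is usually exact (Frieze, Karp, Reed [11]). The closest work is the recent algorithm of D'Ambrosio [7], which runs in polynomial expected time for uniform costs and is thus faster than solving our program. Its search tree depends on the costs, whereas we ask for one polytope that is fixed before the costs are drawn. We use none of its results. Shared and borrowed ideas are credited in Section 7.

## 2. THE PROBLEM AND FORMULATION

The cities are $1,\dots,n$, arc $(i,j)$ costs $c_{ij}$, and $Z$ is the cost of an optimal tour. An *exit* of a set $S$ of cities is an arc from $S$ to its complement. All programs minimize $\sum c_{ij}x_{ij}$. The *subtour relaxation* requires that $x\ge0$, that one unit enters and leaves each city, and that the exits of each nonempty proper $S$ carry at least one unit.

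**Arc commodities.** ARC($k$) is level $k$ of the Sherali–Adams hierarchy [17] of the subtour relaxation. Each constraint is multiplied by every product of at most $k$ factors $x_e$ or $1-x_e$. Then $x_e^2$ is replaced by $x_e$, and each monomial $\prod_{e\in I}x_e$ by a variable $X_I$.

This is at least as strong as level $k$ of [6], where one city is split into a source and a sink. For $|I|\le k$, the vector $(X_{I\cup\{e\}})_e$ is $X_I$ times a point of the subtour relaxation. By max-flow min-cut it contains the required flows from the source to each arc of $I$ and on to the sink. The capacity and symmetry constraints are immediate.

**Time commodities.** A *schedule* is a set $A$ of pairs $(v,t)$, with $v$ a city and $t\in\mathbb Z_n$ a time, in which no city or time is repeated. TIME($k$) has a variable $y_A\ge0$ for each schedule with $|A|\le k$. We put $y_A=0$ if $A$ is not a schedule. For $|A|<k$ the constraints are:

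2.1 Normalization: $y_\emptyset=1$.

2.2 Continuity at city $v$: $\sum_t y_{A\cup\{(v,t)\}}=y_A$.

2.3 Continuity at time $t$: $\sum_v y_{A\cup\{(v,t)\}}=y_A$.

2.4 Arcs: $x_{ij}=\sum_t y_{\{(i,t),(j,t+1)\}}$.

This is the usual hierarchy for the TSP written as a quadratic assignment problem [1], [17]. It has size $n^{O(k)}$, and every tour is feasible.

We write w.h.p. for "with probability tending to one as $n\to\infty$". In the next two theorems the costs are independent, and either all uniform on $[0,1]$ or all exponential with mean one.

**Theorem 1:** Let $k=\lceil\log^{200}n\rceil$. W.h.p., in every optimal solution of TIME($k$), the vector $x$ is the incidence vector of the optimal tour.

**Theorem 2:** W.h.p., for every $0\le k\le n^{1/1000}$, the value of ARC($k$) is less than $Z$. In particular, no optimal solution has integral $x$.

We now fix the terms used in the proofs. Costs are exponential until Section 5.III, and we add independent diagonal costs.

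An *assignment* is a permutation of the cities, or equivalently a perfect matching of the rows to the columns of the cost matrix. Almost surely distinct assignments have distinct costs. For a partial assignment $F$, let $M_F$ be the cheapest assignment containing $F$, and let $z(F)$ be its cost. Permutations are composed from right to left.

We may first draw a matrix with *unlabelled* columns and then attach city labels to the columns uniformly at random. A perfect matching chosen from the unlabelled matrix then becomes a uniform permutation, independent of that matrix.

Let $K$ be an integer with $\log^4n\le K\le n^{1/1000}$, and put
$$h=K\sqrt n,\qquad \ell=\frac{\sqrt n}{K^2},\qquad L=\Big\lfloor\frac{\sqrt n}{K^{10}}\Big\rfloor,\qquad g=K^{42}n^{-3/2},\qquad J=K^{44}.$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(K)}$. A partial assignment is *small* if it has at most $K/\log^2n$ cells. There are $e^{o(K)}$ of these, so statements that hold w.o.p. survive a union bound over them, and over polynomially many further choices. Throughout, $n$ is large.

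## 3. ASSIGNMENT THEOREMS AND PROOFS

Consider an $m\times m$ matrix of independent exponential costs, with optimal assignment $M$. Call its rows *nodes*. For $i\ne j$, the *link* $i\to j$ is the cell $(i,M(j))$, and its length is $c(i,M(j))-c(j,M(j))$. A directed cycle $\gamma$ of links gives an assignment $M\gamma$. The total length of the cycle, which we call its *cost*, is $c(M\gamma)-c(M)\ge0$.

Choose a root $r$. Let $p$ be the parent map of the shortest path tree from $r$, which is almost surely unique, and set $p(r)=r$. Define the *potentials*
$$u_j=-\operatorname{dist}(r,j),\qquad v_j=u_j-c(j,M(j)).$$
The *reduced cost* $c(i,M(j))-u_i+v_j$ is nonnegative. It vanishes on the *basis*, which consists of $M$ and the links $p(j)\to j$ for $j\neq r$. The basis is a spanning tree on the rows and columns. The cost of any assignment is $c(M)$ plus the sum of its reduced costs.

Let $\omega$ be the order of the $2m$ potentials, from largest to smallest. Node $j$ *opens* at $u_j$ and *closes* at $v_j$. Let $a_t$ and $s_t$ count the openings and closings among the first $t$ entries. Let $d_j$ count the nodes that open before $j$ closes.

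In the *reference model*, $\omega$ is generated by repeatedly choosing a uniform node among those not yet closed. The first choice of a node opens it and the second closes it. Each node $j$ then independently picks $f(j)$ uniformly among the first $d_j$ nodes to open.

**Theorem 3:** In the reference model, the event that $f$ is the parent map of a tree rooted at $r$ has probability $m^{-2}$. Conditioned on it, $(\omega,f)$ has the law of $(\omega,p)$.

Given $(\omega,p)$, the gaps between consecutive potentials are independent exponentials with rates $a_t(m-s_t)$. Given $(M,p,u,v)$, the reduced costs of the nonbasic links are independent, and that of $i\to j$ is $(v_j-u_i)^+$ plus an exponential of mean one.

**Proof:** Fix $M$ and $p$. The $2m-1$ basic costs and the potentials, with $u_r=0$, are related by a unimodular change of variables. The data $(M,p,u,v)$ occur exactly when the basic cells cost $u_i-v_j$ and the other cells cost at least $u_i-v_j$. Where the basic differences are positive, the density is therefore
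$$\exp\Big(-\sum_{i,j}(u_i-v_j)^+\Big).$$
The assertion on reduced costs is the lack of memory of the exponential law. The $t$-th gap occurs $a_t(m-s_t)$ times in the sum, which gives the assertion on gaps.

Integrate over the gaps and sum over $M$. For each pair $(\omega,p)$ in which $j$ and $p(j)$ open before $j$ closes for all $j$, we obtain
$$\Pr(\omega,p)=m!\prod_{t=1}^{2m-1}\frac1{a_t(m-s_t)}.$$
The reference model gives $\omega$ probability $Q(\omega)=m^{-1}\prod_{t=1}^{2m-1}(m-s_t)^{-1}$. Sorting the factors $a_t$ by whether entry $t+1$ is an opening or a closing gives $\prod_t a_t=(m-1)!\prod_jd_j$. Hence
$$\Pr(\omega,p)=m^2\,Q(\omega)\prod_j d_j^{-1},$$
which is $m^2$ times the reference probability. ∎

**Theorem 4:** Let $n/2\le m\le n$. W.o.p. the following hold for every root.

(i) All potentials lie in an interval of length $K/n$.

(ii) Every downward path in the shortest path tree has at most $h$ nodes.

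(iii) Every node has at most $K^3L^2$ descendants within $4L$ steps, itself included.

(iv) There is a set of at least $m/2$ *early* nodes with this property: each early $x$ of depth at least $2L$ has at least $L/10$ ancestors $y$ with $u_x>v_y$ whose number of steps from $x$ is odd and lies in $(L,2L]$.

**Proof:** (i) Since $a_t+s_t=t$ and $a_t\ge s_t$, the $t$-th rate satisfies $\lambda_t\ge t(2m-t)/4\ge m/4$. For the sum $G$ of the gaps,
$$\mathbb E\,e^{mG/8}\le\exp\Big(\frac m4\sum_t\lambda_t^{-1}\Big)\le6m .$$
Markov's inequality gives (i).

By Theorem 3, the other parts may be proved in the reference model at the price of a factor $m^2$. Number the nodes in order of opening, so that $x\le d_x$. Given $\omega$, the walk $x,f(x),f^2(x),\dots$ is, until it first repeats a node, a Markov chain that moves from $x$ to a uniform point of $\{1,\dots,d_x\}$.

(ii) At $x$, let $D$ be the power of two with $D\le d_x<2D$. With probability at least $1/2$ the step lands in $\{1,\dots,D\}$. In that case, read its destination from an independent uniform sequence reserved for $D$.

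W.o.p., in $\lfloor h\rfloor$ steps some sequence is read at least $h/(5\log_2n)$ times. That many initial terms of a sequence are distinct with probability $\exp(-\Omega(K^2/\log^2n))$. So w.o.p. every walk of $\lfloor h\rfloor$ steps repeats a node.

(iii) While at most $D$ nodes have opened, the next entry is a closing with probability $(a_t-s_t)/(m-s_t)\le D/m$. The number of nodes with $d_x\le D$ is thus dominated by $\mathrm{Bin}(2D,D/m)$. W.o.p. it is at most $K+12D^2/m$ for all $D$. Summing over $D=200K,400K,\dots$ gives
$$\sum_{x:\ 100K<d_x\le m/1000}\frac1{d_x}\le\frac12. \tag{3.1}$$
Fix such an $\omega$. Call $x$ *exceptional* if $d_x\le100K$. There are at most $100K$ exceptional nodes.

Kill the chain when it tries to leave an exceptional node. Let $P$ be the resulting substochastic matrix, and put $\mu_t(y)=\sum_xP^t(x,y)$. The total mass of $\mu_t$ is at most $m$, so (3.1) gives $\max\mu_{t+1}\le\frac12\max\mu_t+1000$. Hence $\mu_t\le2000$.

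Let $X_y$ count the nodes whose killed walk under $f$ reaches $y$ within $4L$ steps. Suppose that $i-1$ such walks have been exposed. Together with $y$ they cover at most $4Li$ nodes. A further such walk must reach this set along a self-avoiding path that uses only unexposed values of $f$. Summed over its starting node, the conditional probability of this is at most $2000\cdot4Li\cdot(4L+1)$. Thus
$$\mathbb EX_y^K\le K!\,(40000L^2)^K,$$
and w.o.p. $X_y\le120000KL^2$ for all $y$. An unkilled walk to $y$ reaches either $y$ or an exceptional node without being killed. Since $(100K+1)\,120000KL^2\le K^3L^2$, part (iii) follows.

(iv) Generate $\omega$ by letting node $i$ open at time $\alpha_i$ and close at time $\alpha_i+\beta_i$, where all $\alpha_i,\beta_i$ are independent exponentials of mean one. Call $i$ early if $\alpha_i<1$, and late if $\beta_i>1$. An early node opens before any late node closes. Lateness has probability $1/e$ and is independent of the opening order. So w.o.p. at least $m/2$ nodes are early, and for each $D>100K$ at least a quarter of the first $D$ nodes are late.

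Call a step a success if it starts at an exceptional node or ends at a late one. Each step succeeds with conditional probability at least $1/4$. W.o.p. at least $L/9$ of the steps with odd index in $(L,2L]$ succeed. A self-avoiding walk has at most $100K$ steps from exceptional nodes, which leaves at least $L/10$ late nodes. ∎

For a partial assignment $F$, delete its rows and columns. Let $B_F$ be the basis of the remaining matrix, rooted at its first row. A *block* is a directed cycle of links in this matrix whose number of nodes is even and lies in $(L,2L]$, and whose cost is at most $K^{28}n^{-3/2}$.

**Theorem 5:** W.o.p. the following hold for every small $F$.

(a) For each remaining cell $e$, the assignments $M_{F\cup\{e\}}$ and $M_F$ differ in at most $h$ rows, and $|z(F\cup\{e\})-z(F)-c_e|\le K/n$.

(b) Every assignment that contains $F$ and costs at most $z(F)+g$ has fewer than $J$ cells outside $F\cup B_F$.

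(c) There are $K^{16}$ node-disjoint blocks.

**Proof:** It suffices to treat a fixed $F$. Its remaining matrix has independent entries, so Theorem 4 applies.

(a) For $e\in M_F$, use (i). If $e$ is a link $i\to r$, take the tree rooted at $r$. The tree path from $r$ to $i$, closed by $e$, is a cycle whose cost is the reduced cost of $e$. No assignment containing $F\cup\{e\}$ can do better. Now use (i) and (ii).

(b) Condition on the tree and the potentials. An assignment with $j$ nonbasic cells is specified by a set of $j$ downward paths, possibly single nodes, and a bijection from their ends to their starts. By (ii) there are at most $(nh)^j$ choices. By Theorem 3, the $j$ reduced costs have sum at most $g$ with probability at most $g^j/j!$. Since $nhg=K^{43}$, the failure probability is at most $\sum_{j\ge J}(e/K)^j$.

(c) Condition as in (b). Write each nonbasic reduced cost with $u_i>v_j$ as the minimum of $K^{16}$ independent exponentials of rate $K^{-16}$. We find one block in each of $K^{16}$ stages, using a fresh copy of these variables each time. Each block will be a downward path closed by one link.

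Call an early node available if it has depth at least $2L$ and its path of $2L$ steps towards the root avoids all earlier blocks. An unavailable early node lies within $4L$ steps below the root or below the top of an earlier block. By (iii) there are at most $K^{19}L^2\le n/K$ such nodes, so at least $n/5$ nodes are available.

Part (iv) now supplies at least $nL/50$ links $x\to y$ with $u_x>v_y$. Each closes a cycle that has a permitted number of nodes and avoids the earlier blocks. The stage fails with probability at most
$$\exp\Big(-\frac{nL}{50}\,K^{28}n^{-3/2}K^{-16}\Big)=e^{-\Omega(K^2)}.\qquad∎$$

## 4. TOUR THEOREMS AND PROOFS

We next use the blocks to turn assignments into tours.

**Theorem 6:** Let $\rho,\gamma$ be permutations of $s$ points, each with at most $s^{1/4}$ cycles, and let $\gamma'$ be a uniform conjugate of $\gamma$. If $\rho\gamma$ has the sign of an $s$-cycle, then $\rho\gamma'$ is an $s$-cycle with probability $(2+o(1))/s$, uniformly as $s\to\infty$. Otherwise the probability is zero.

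**Proof:** Let $\chi_j$ be the character of the $j$-th exterior power of the standard representation. It is irreducible of degree $\binom{s-1}j$, and $|\chi_j|=|\chi_{s-1-j}|$. If $\tau$ has cycle lengths $\lambda_i$, then
$$\sum_{j=0}^{s-1}\chi_j(\tau)(-t)^j=\frac{\prod_i(1-t^{\lambda_i})}{1-t}. \tag{4.1}$$
At $t=1$ this equals $s$ for an $s$-cycle and zero otherwise. By Schur's lemma, the probability is
$$\frac1s\sum_{j=0}^{s-1}(-1)^j\frac{\chi_j(\rho)\chi_j(\gamma)}{\binom{s-1}j}.$$
With the right sign, the two extreme terms of the sum are both $1$.

Put $q=\lfloor s^{1/4}\rfloor$. By (4.1), both $|\chi_j(\rho)|$ and $|\chi_j(\gamma)|$ are at most $\min\{(q+1)^j,2^q\}$. In absolute value, term $j$ is therefore at most $(q(q+1)^2/(s-1))^j$ for $1\le j\le q$, and at most $(4q/(s-1))^q$ for $q<j\le(s-1)/2$. These bounds sum to $o(1)$, and the remaining terms follow by symmetry. ∎

**Theorem 7:** W.o.p. the following holds for every small $F$ such that $\sigma=M_F$ has no cycle shorter than $\ell$. There are $2K$ tours of cost at most $z(F)+g$ that differ from $\sigma$ on pairwise disjoint sets of rows.

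If all cycles of $\sigma$ have length at least $n/K$, then each of these tours has at least $L/(10K^2)$ exits from every nonempty proper union of cycles of $\sigma$.

**Proof:** Fix $F$ in the unlabelled matrix, and choose there the blocks of Theorem 5(c). Then $\sigma$ is uniform and independent of the blocks. Divide the blocks into $K^2$ groups of $b=K^{14}$. Let $U_a$ be the set of nodes of group $a$, and put $N=bL$, so that $5\sqrt n\le N\le n$. If $\gamma$ is a product of distinct blocks from one group, then $\sigma\gamma$ costs at most $z(F)+g$.

Write $\sigma=\phi\sigma'\phi^{-1}$, where $\sigma'$ is uniform and $\phi$ is a product of independent uniform permutations $\phi_a$ of the sets $U_a$. For $\gamma$ from group $a$, the permutation $\sigma\gamma$ is conjugate to $\sigma'\phi_a^{-1}\gamma\phi_a$. We may therefore fix $\sigma'$ and regard the blocks of each group as placed at random in $U_a$, independently for different groups.

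W.o.p. $\sigma'$ has the following two properties.

1. Each cycle of length at least $\ell$ meets each $U_a$ in at least $K$ points. Indeed, the intersection is hypergeometric with mean at least $N\ell/n\ge K^2/2$.
2. For each group, with conditional probability at least $1-n^{-2}$, all $2^b$ permutations $\sigma\gamma$, including $\sigma$ itself, have at most $n^{1/10}$ cycles. Indeed, a uniform permutation has $\mathbb E\,2^{\#\text{cycles}}=n+1$. The unconditional failure probability is thus at most $2^b(n+1)2^{-n^{1/10}}$, and Markov's inequality applies.

Fix such a $\sigma'$ with no cycle shorter than $\ell$, and fix a group. Choose $n$ subsets $I$ of its first $b-1$ blocks such that $|I\setminus I'|\ge b/5$ for all ordered pairs of distinct subsets. Random subsets have this property by Chernoff's bound. Every block is an odd permutation. By adding the last block to $I$ where necessary, we ensure that the product $\gamma_I$ gives $\sigma\gamma_I$ the sign of an $n$-cycle. Let $E_I$ be the event that $\sigma\gamma_I$ is a tour.

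We use a simple fact. If $\gamma$ has support $U$, then $\rho\gamma$ is a single cycle exactly when $U$ meets every cycle of $\rho$ and $\rho_U\gamma$ is a single cycle on $U$. Here $\rho_U$ is the first-return permutation of $\rho$ on $U$, which has no more cycles than $\rho$.

After placement, the support of $\gamma_I$ is a uniform subset of $U_a$ of a fixed size between $N/5$ and $2N$. It occupies at least a tenth of $U_a$. By property 1, it misses some cycle of $\sigma'$ with probability at most $n(0.9)^K=o(1)$. Theorem 6 gives
$$\frac1{2N}\le\Pr(E_I)\le\frac{15}N.$$

For $I\ne I'$, condition on the placement of the blocks of $I'$ and on the set occupied by the blocks of $I\setminus I'$. This determines $E_{I'}$, and leaves $\gamma_{I\setminus I'}$ a uniform conjugate on at least $N/5$ points. Apply Theorem 6 to the first-return permutation of $\sigma'\gamma_{I\cap I'}$ on these points. By property 2,
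$$\Pr(E_I\cap E_{I'})\le(15/N)^2+n^{-2}\le226/N^2.$$
By the second moment inequality, some $E_I$ occurs with probability at least
$$\frac{(n/2N)^2}{15n/N+226n^2/N^2}\ge\frac1{1000}.$$
The $K^2$ groups are independent, so w.o.p. at least $2K$ of them yield a tour.

For the last assertion, view $\sigma$ as a uniform labelling of cycles of given lengths. Fix a block $\gamma$ and two cycles $C,C'$ of length at least $n/K$. Expose $\lfloor L/2\rfloor$ disjoint pairs $(i,\gamma(i))$ of the block in turn. Each falls in $C\times C'$ with conditional probability at least $1/(2K^2)$. So w.o.p. at least $L/(10K^2)$ do, for all choices of $\gamma,C,C'$. In a tour that uses the block, each such pair gives an arc $(i,\sigma\gamma(i))$ from $C$ to $C'$. Each of our tours uses at least one block. ∎

Put $K_0=\lceil\log^4n\rceil$ and $\theta=K_0^2/n$. Call a cell *cheap* if it costs less than $\theta$. The next theorem says that breaking the short cycles of the optimal assignment, in any way, closes all but $g$ of the gap to $Z$.

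**Theorem 8:** Let $K=K_0$, and let $C_1,\dots,C_\nu$ be the cycles of $M_\emptyset$ that are shorter than $\ell$. W.h.p. $\nu\le\log^2n$, and every assignment with an exit from each $C_i$ costs at least $Z-g$. Also, w.h.p. $Z\le z(\emptyset)+\theta/4$.

**Proof:** Let $\sigma=M_\emptyset$ and $R=\bigcup C_i$. Since $\sigma$ is uniform, w.h.p. $\nu\le\log^2n$, and then $|R|\le\ell\log^2n$. W.h.p. there are at most $2K^2n$ cheap cells, and every row has at least $K/2$ cells of cost at most $K/n$.

Given the unlabelled matrix and $|R|$, the set $R$ is uniform. The expected number of cheap links inside $R$ is then at most $2K^2n(|R|/n)^2=o(1)$. Thus w.h.p.
$$\text{every cheap arc with both ends in }R\text{ belongs to }\sigma. \tag{4.2}$$

Let $\sigma^*=\sigma\gamma$ be the cheapest assignment with an exit from each $C_i$. By (4.2), we can greedily choose one exit from each $C_i$, with distinct heads and costs at most $K/n$. Repeated use of Theorem 5(a) gives
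$$c(\sigma^*)\le z(\emptyset)+2\nu K/n. \tag{4.3}$$
By Theorem 5(a) with $F=\emptyset$, every arc of $\sigma^*$ then costs at most $(2\nu+1)K/n$, and so is cheap.

Let $F$ consist of one exit of $\sigma^*$ from each $C_i$. Then $F$ is small and $\sigma^*=M_F$. By Theorem 5(a), the support $U$ of $\gamma$ has at most $\nu h$ points.

We claim that w.h.p. $\sigma^*$ has no cycle shorter than $\ell$. By (4.2), such a cycle cannot lie inside $R$. It must then contain a point of $U\setminus R$, for otherwise it would be a cycle of $\sigma$ outside $R$.

Condition on the unlabelled matrix and on the short cycles of $\sigma$. This determines $\gamma$, because the arc of $\sigma\gamma$ out of $v\in C_i$ is an exit exactly when $\gamma(v)\notin C_i$. It also determines all the events used so far. The permutation $\sigma$ is now uniform on the set $\Omega$ of extensions with no further short cycle.

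Fix $x\notin R$, and suppose that $x$ lies on a cycle of $\sigma\gamma$ of length $t<\ell$. Choose $y$ outside this cycle, outside $R$, and not of the form $\sigma^j(x)$ with $|j|<\ell$. There are at least $n/2$ choices. The permutation $\tilde\sigma=(x\,y)\sigma$ either merges two long cycles or splits one into two long cycles, so it lies in $\Omega$. Moreover $y=(\tilde\sigma\gamma)^t(x)$, so the pair $(\tilde\sigma,t)$ determines $(\sigma,y)$.

Hence $x$ lies on a short cycle of $\sigma\gamma$ with probability at most $2\ell/n$. Summing over $x\in U\setminus R$ gives at most $2\nu h\ell/n\le2\log^2n/K=o(1)$, which proves the claim.

Theorem 7 now gives $Z\le c(\sigma^*)+g$. The last assertion follows from (4.3). ∎

## 5. APPLICATIONS

### I. Time commodities: proof of Theorem 1

Take $K=K_0$, and fix costs for which Theorems 5 and 8 hold. Suppose that an arbitrary tour, with its visiting times, is hidden from us. We may ask when a given city is visited, or which city is visited at a given time.

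Two questions reveal the arc entering or leaving a given city. An exit of the hidden tour from any nonempty proper set $S$ can be found with $O(\log n)$ questions. To do so, ask for the times of one city in $S$ and one outside $S$. Then bisect the cyclic time interval between them, always keeping its first city in $S$ and its last city outside.

The following procedure finds a set $P$ of arcs of the hidden tour with $z(P)\ge Z$.

**STEP 1** Find one exit from each of $C_1,\dots,C_\nu$. Call this set of arcs $F$, and put $P=F$. From now on, $\Phi$ denotes the forest induced by $B_F$ on the rows and columns not used by the current $P$.

**STEP 2** If $z(P)\ge Z$, STOP. If $\Phi$ has no perfect matching, go to STEP 3.

Otherwise $\Phi$ has exactly one perfect matching $M$, because it is a forest. The cells of $M$ have reduced cost zero, so $P\cup M$ costs $z(P)<Z$ and is not a tour. Find an exit of the hidden tour from one cycle of $P\cup M$, and add it to $P$.

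If this arc is outside $B_F$, repeat STEP 2. If it is in $B_F$, it is an edge of the old forest outside $M$. By uniqueness, the new forest has no perfect matching. Go to STEP 3.

**STEP 3** Take a component of $\Phi$ without a perfect matching. Take a row or column in it whose removal leaves pieces of at most half its size. Find the arc of the hidden tour at that row or column, and add it to $P$.

If this arc is outside $B_F$, go to STEP 2. Otherwise it is an edge of the component, and one of the pieces left by deleting its ends has no perfect matching. Repeat STEP 3 with that piece.

Each return to STEP 2 takes $O(\log n)$ questions and adds an arc outside $F\cup B_F$. After $J$ returns, Theorems 5(b) and 8 give
$$z(P)>z(F)+g\ge Z.$$
So the procedure stops after $O((\nu+J)\log n)=O(\log^{177}n)\le k-2$ questions, whatever tour is hidden.

Now let $(x,y)$ be feasible for TIME($k$). For a schedule $A$ with $|A|\le k-2$, put
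$$x^A_{ij}=\sum_t y_{A\cup\{(i,t),(j,t+1)\}}.$$
By 2.2 and 2.3, all row and column sums of $x^A$ equal $y_A$. If $A$ contains $(i,t)$ and $(j,t+1)$, then $x^A_{ij}=y_A$. If $|A|\le k-3$ and any question is asked, then $y_A$ and $x^A$ are the sums of the corresponding quantities over all answers.

Every schedule extends to a timed tour, so the procedure handles every consistent sequence of answers. Summing over its final schedules $A$, we get
$$\sum_Ay_A=1,\qquad\sum_Ax^A=x.$$
If $y_A>0$, then $x^A/y_A$ is doubly stochastic and equals one on the corresponding set $P$. By Birkhoff's theorem it is a convex combination of assignments containing $P$, so it costs at least $z(P)\ge Z$. Hence $x$ costs at least $Z$, and the optimal tour is an optimum of TIME($k$).

Finally, the feasible vectors $x$ form a polytope that does not depend on the costs. The costs have a joint density, so the minimizer is almost surely unique. ∎

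### II. Arc commodities: proof of Theorem 2

Take $K=\lfloor n^{1/1000}\rfloor$, and put
$$w=\lceil\log n\rceil,\quad q=\lceil\log^{200}n\rceil,\quad s=n^{1/4},\quad\delta=n^{-3/2},\quad\varepsilon=n^{-9/5}.$$
Let $W=\{1,\dots,w\}$. Let $\mathcal G$ be the family of assignments all of whose cycles meet $W$, and let $\sigma$ be its cheapest member. Every tour belongs to $\mathcal G$. We prove three facts about $\sigma$ and then build a fractional solution from it.

*(A) W.h.p. $\sigma$ is not a tour, and all its cycles have length at least $n/K$.*

Deleting the arcs with tails in $W$ cuts $\sigma$ into $w$ paths. For any permutation $\rho$ of $W$, the map $\tau\mapsto\tau\rho$ preserves $\mathcal G$ and these paths. Permuting the cost rows of $W$ shows that $\sigma\rho$ has the law of $\sigma$. Hence $\sigma$ is a tour with probability $1/w$, independently of its paths.

When $\sigma$ is a tour, it is the optimal tour. The optimal tour is uniform by symmetry, so one of its $w$ paths has fewer than $n/K$ cities with probability at most $2w^2/K$. For $\sigma$, this probability is therefore at most $2w^3/K=o(1)$.

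*(B) W.h.p. the event $\mathcal E$ holds that $\sigma=M_F$ for some $F$ with $|F|\le q$.*

For this step only, use the parameters belonging to $K_0$. The cycles $C_i$ of Theorem 8 avoid $W$, except with probability at most $w\ell/n$. Then $\sigma$ has an exit from each of them. Let $F_0$ consist of one such exit per cycle.

By Theorem 8, $c(\sigma)\le Z\le z(F_0)+g$. By Theorem 5(b), $\sigma$ has fewer than $J$ cells outside $F_0\cup B_{F_0}$. Add these to $F_0$ to obtain $F$. All other cells of $\sigma$ have reduced cost zero, so $\sigma=M_F$.

*(C) W.h.p. every other member of $\mathcal G$ costs more than $c(\sigma)+\varepsilon$.*

For a cell $e$, let $\Delta_e$ be the least cost of a member of $\mathcal G$ containing $e$, minus $c(\sigma)$. Given the other costs, a positive finite $\Delta_e$ equals $c_e$ plus a constant. Hence $\Pr(0<\Delta_e\le\varepsilon)\le\varepsilon$.

Let $\tau$ be the second cheapest member of $\mathcal G$. By Markov's inequality, the probability that $c(\tau)\le c(\sigma)+\varepsilon$ and $\tau$ differs from $\sigma$ in more than $s$ rows is at most $n^2\varepsilon/s=o(1)$. It remains to treat a difference of at most $s$ rows.

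Define links relative to $\sigma$. Call a directed cycle $\gamma$ of links *light* if it has at most $s$ nodes and $c(\sigma\gamma)-c(\sigma)\le\delta$. Let $H$ be the digraph of the links $e$ with $0<\Delta_e\le\delta$. Call a cell *marked* if it lies on a light cycle contained in $H$. We first show that
$$\sum_e\Pr(\mathcal E,\ e\text{ is marked})\le12sq. \tag{5.1}$$

Let $N_i$ be the outdegree of $i$ in $H$. Given the other rows, the best costs attainable with the various cells of row $i$ are independent shifted exponentials, or infinite. Conditioning on the smallest shows that $N_i$ is dominated by $\mathrm{Bin}(n,\delta)$. Thus $Y=\sum_i(N_i-1)^+$ satisfies
$$\mathbb EY\le n(n\delta)^2/2=1/2.$$

Next fix $F$ with $|F|\le q$, and consider light cycles relative to $M_F$ in the remaining matrix. Such a cycle has $t\ge1$ nonbasic links and is specified by $t$ downward paths, in at most $(ns)^t$ ways. Each nonbasic link must have reduced cost at most $\delta$. By Theorem 3, the probability that there are $10q$ disjoint light cycles is at most
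$$\Big(\sum_{t\ge1}(ns\delta)^t\Big)^{10q}\le(2n^{-1/4})^{10q}.$$
There are at most $(n^2+1)^q$ sets $F$. So with probability at least $1-n^{-2}$, none of them has $10q$ disjoint light cycles.

If this and $\mathcal E$ both hold, at most $11q$ weak components of $H$ contain a light cycle, since at most $q$ components contain a row of $F$. The cycle space of these components has dimension at most $11q+Y$. A maximal linearly independent family of light cycles in $H$ covers all marked cells. So there are at most $s(11q+Y)$ marked cells, and (5.1) follows.

Now let $D_e$ be the event that $\mathcal E$ holds, that $c(\tau)\le c(\sigma)+\varepsilon$, and that $e$ is a link on a cycle of $\sigma^{-1}\tau$ with at most $s$ nodes and cost at most $\varepsilon$. The costs of the cycles of $\sigma^{-1}\tau$ sum to $c(\tau)-c(\sigma)$. On $\mathcal E$, the remaining case therefore implies some $D_e$.

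Fix all costs except $c_e$. The values of $c_e$ for which $D_e$ holds lie in an interval of length $\varepsilon$. Starting from one such value, raise $c_e$ by any amount up to $\delta/2$. Then $\sigma$ is still cheapest in $\mathcal G$, the event $\mathcal E$ still holds, and the old $\tau$ shows that $e$ is marked. The density of $c_e$ changes by a factor $1+o(1)$ over these intervals. Hence
$$\Pr(D_e)\le\frac{3\varepsilon}\delta\Pr(\mathcal E,\ e\text{ is marked}).$$
By (5.1), $\sum_e\Pr(D_e)\le36qn^{-1/20}=o(1)$. This proves (C).

*The fractional solution.* By (A) and (C), $Z>c(\sigma)+\varepsilon$. Since $q\le K/\log^2n$, facts (A) and (B) allow us to apply Theorem 7 to $\sigma$. Put
$$\xi=\frac L{10K^2},\qquad\eta=\frac2{\xi-1}.$$
Form a random assignment $T$ that equals $\sigma$ with probability $1-\eta$, and each of the $2K$ tours of Theorem 7 with probability $\eta/(2K)$. Set $X_I=\Pr(I\subseteq T)$.

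The lifted degree and nonnegativity constraints hold because $T$ is always a loopless assignment. The lifted subtour constraints read
$$\mathbb E\big[\mathbf 1_D\,(\#\{\text{exits of }T\text{ from }S\}-1)\big]\ge0, \tag{5.2}$$
where the event $D$ prescribes the presence or absence of at most $K$ arcs.

A negative term occurs in (5.2) only if $\sigma$ satisfies $D$ and $S$ is a union of cycles of $\sigma$. The tours differ from $\sigma$ on disjoint sets of rows, so at least $K$ of them then satisfy $D$ too. Each has at least $\xi$ exits from $S$. The left side of (5.2) is therefore at least $-1+\frac\eta2(\xi-1)=0$.

Thus $X$ is feasible for ARC($K$), and hence for all lower levels. Its cost is at most
$$c(\sigma)+\eta g=c(\sigma)+O(K^{54}n^{-2})<c(\sigma)+\varepsilon<Z.\qquad∎$$

### III. Uniform costs

Truncate an exponential variable and a uniform variable at $\theta$. The squared Hellinger distance between the resulting laws is $O(\theta^3)$. It is subadditive over independent coordinates, and $n^2\theta^3\to0$. So we can couple an exponential matrix with a uniform one in such a way that w.h.p. they have the same cheap cells, with the same costs.

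Take $z(\emptyset)$ and the potentials of the exponential matrix. By Theorem 4(i) with $K=K_0$, in either matrix all reduced costs are nonnegative, and those of the cells that are not cheap exceed $\theta/2$. The two matrices therefore have the same assignments of cost at most $z(\emptyset)+\theta/2$, with the same costs.

By Theorem 8, $Z\le z(\emptyset)+\theta/4$. Hence $Z$ is the same for both matrices, and the inequalities $z(P)\ge Z$ of Part I remain true. The assignments used in the fractional solution of Part II cost at most $Z+g\le z(\emptyset)+\theta/2$, so their costs are also unchanged. Both theorems follow for uniform costs. ∎

## 6. CONCLUSIONS

A subtour constraint only asks that a set have one exit on average. A rare tour with many exits can meet this demand at almost no cost, and Theorem 2 shows that conditioning on $n^{1/1000}$ arcs does not prevent this. Visiting times let the program locate one exit with $O(\log n)$ questions. Theorem 1 shows that polylogarithmically many such questions suffice for almost every instance.

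The results are asymptotic and give no guarantee at practical sizes. The exponents $200$ and $1/1000$ have not been optimized. We do not know whether polynomial size is possible. The proofs use the independence of $c_{ij}$ and $c_{ji}$, and do not cover symmetric or Euclidean costs.

## 7. ACKNOWLEDGEMENTS

Several ideas come from, or also appear in, earlier work.

- Hiding the column labels is standard in the analysis of random instances [12], [14].
- Branching on exits of short cycles, and modifying an assignment along tree paths closed by nonbasic cells at a cost scale near $n^{-3/2}$, also appear in D'Ambrosio [7].
- Theorem 3 is a version, for exponential costs, of the change of variables to rooted shortest path potentials used by Mordant [15].
- The count in Theorem 5(b) has the form of one in Bell and Frieze [3]. A gap in that preprint is reported in [7], and none of its results is used here.
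- The character method of Theorem 6 is classical (Stanley [18]).
- The first estimate in (C) is an isolation argument of the kind used by Beier and Vöcking [2].
- Finding an exit by bisection is the connectivity protocol of Karchmer and Wigderson [13]. Fiorini, Huynh and Weltge [9] use Boolean formulas, which correspond to such protocols, to strengthen relaxations.
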